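# A Short Proof of Asymptotic Normality for the Subsampled Residual Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

The subsampled residual bootstrap (SRB) of Ganguly, Sengupta and Ghosh draws $b$ residuals and repeats them to fill a resample of length $n$. Its main guarantee is conditional asymptotic normality, for which linear models and generalized linear models (GLMs) have been treated by separate arguments. We derive both cases from one elementary lemma, without the Mallows metric or any earlier bootstrap result. The linear model theorem is proved in full under its original assumptions. The GLM theorem needs two qualifications, since we show by counterexample that it is false when read literally. For regressors of compact range, we prove it in probability whenever $b\to\infty$, and almost surely whenever $b/\log\log n\to\infty$. The latter rate is sharp. The same proof covers unbounded regressors under explicit moment and growth conditions.

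## 1. Introduction

On a large regression data set, the cost of a bootstrap is dominated by the need to process $n$ observations in every resample. Ganguly, Sengupta and Ghosh (2024), hereafter GSG, reduce this cost by resampling only $b$ residuals and repeating them periodically. Their method applies to linear models and to GLMs. In a GLM with canonical link, the responses $Y_1,Y_2,\ldots$ are independent with densities
$$
f_i(y)=\exp\{y\theta_i-\psi(\theta_i)\},\qquad \theta_i=X_i'\beta, \tag{1}
$$
with respect to a common measure.

The main theoretical claim of GSG is that the SRB estimator is asymptotically normal given the data. This is their Theorem 2 for linear models and their Theorem 4 for GLMs (we use the numbering of the arXiv version). The two proofs take six auxiliary results, six lemmas from Freedman (1981) and Bickel and Freedman (1981), and two separate checks of the Lindeberg condition, each written out for a single predictor.

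We give one proof for both models and any fixed number of predictors. Given the data, the SRB pivot is a weighted sum of independent draws, and its Lindeberg sum is bounded by one tail moment of the residuals. That moment is small because the residuals are close to the errors in mean square. The repetition of the subsample is handled by a single norm inequality.

The linear model theorem is recovered as stated. The GLM theorem cannot be recovered verbatim, for two reasons. First, its almost sure conclusion can fail when $b$ grows as slowly as $\log\log n$, even with regressors equal to $\pm1$. Second, it refers to Fahrmeir and Kaufmann (1985) for unspecified regularity conditions, and the general conditions of that paper are not enough. Their compact range condition does suffice, and we work under a weaker one.

Section 1.1 discusses earlier work. Sections 2 and 3 describe the method in a notation common to the two models. Section 4 states the theorems, Section 5 gives the counterexamples, and Section 6 concludes. The Appendix contains the proofs.

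### 1.1 Related work

Freedman (1981) justified the residual bootstrap for linear models through the Mallows metric. We borrow his idea of comparing residuals with errors in mean square. Moulton and Zeger (1991) developed the one-step bootstrap of Pearson residuals for GLMs. For full-size resamples, Choudhury and Das (2024, 2026) establish the validity of Pearson residual bootstraps for the Lasso and in growing dimension. Among scalable methods, SRB follows the proposals of Kleiner et al. (2014) and Sengupta et al. (2016). The only earlier proofs for SRB that we know of are those of GSG.

Our tools are classical. Checking the Lindeberg condition along a fixed sample path is a standard way to treat the bootstrapped mean (Singh, 1981; van der Vaart, 1998, Chapter 23), and GSG also use that condition. Locating the maximum likelihood estimator (MLE) by concavity is the approach of Fahrmeir and Kaufmann (1985) and Hjort and Pollard (1993). Deriving iterated logarithm bounds from likelihood ratio martingales goes back to Ville (1939) and Robbins (1970). Bounds of this order are already known for the MLE in GLMs (Yang et al., 2019). Our contributions are the common reduction, the threshold for $b$, and the counterexamples.

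## 2. The Method for Linear Models

Let $Y=X\beta+\epsilon$, where $X$ is the $n\times p$ matrix with rows $X_i'$, and let $\hat\beta$ be the least squares estimator. With $h_i$ the $i$th diagonal entry of $X(X'X)^{-1}X'$, the centered modified residuals are
$$
r_i=u_i-\bar u,\qquad u_i=\frac{Y_i-X_i'\hat\beta}{\sqrt{1-h_i}} .
$$

Let $b=b_n$ divide $n$, put $m=n/b$, and let $J=(I_b\ \cdots\ I_b)$ be the $b\times n$ matrix made of $m$ identity blocks. SRB draws $\epsilon^*=(\epsilon_1^*,\ldots,\epsilon_b^*)'$ uniformly with replacement from $r_1,\ldots,r_n$ and sets
$$
Y^*=X\hat\beta+J'\epsilon^*,\qquad \hat\beta^*_{(b)}=\hat\beta+(X'X)^{-1}X'J'\epsilon^* .
$$

Write $\operatorname{sd}(z)$ for the standard deviation of the empirical distribution of the entries of a vector $z$. The two scale estimates are
$$
\hat\sigma_n=\operatorname{sd}(Y-X\hat\beta),\qquad \hat\sigma_n^*=\operatorname{sd}(Y^*-X\hat\beta^*_{(b)}).
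$$

## 3. The Method for Generalized Linear Models

As in the theory of GSG, model (1) has canonical link and unit dispersion. The family is nondegenerate, so $\psi$ is smooth and $\psi''>0$ on the interior $\Theta$ of the natural parameter space. The mean and variance of $Y_i$ are $\mu_i=\psi'(\theta_i)$ and $v_i=\psi''(\theta_i)$. Let $V=\operatorname{diag}(v_1,\ldots,v_n)$, and let a hat denote evaluation at the MLE $\hat\beta$. Define
$$
B=V^{1/2}X,\qquad \hat B=\hat V^{1/2}X,\qquad e_i=\frac{Y_i-\mu_i}{\sqrt{v_i}} .
$$

Now $h_i$ is the $i$th diagonal entry of $\hat B(\hat B'\hat B)^{-1}\hat B'$, and $\epsilon^*$ is drawn from the centered standardized Pearson residuals
$$
r_i=u_i-\bar u,\qquad u_i=\frac{Y_i-\hat\mu_i}{\sqrt{\hat v_i(1-h_i)}} .
$$
The SRB estimator and its pivot are
$$
\hat\beta^*_{(b)}=\hat\beta+(\hat B'\hat B)^{-1}\hat B'J'\epsilon^*,\qquad
T^*=(\hat B'J'J\hat B)^{-1/2}(\hat B'\hat B)(\hat\beta^*_{(b)}-\hat\beta). \tag{2}
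$$

We use this notation for the linear model too, with $v_i=\hat v_i=1$, $\mu=X\beta$ and $\hat\mu=X\hat\beta$. In that case $B=\hat B=X$ and $e=\epsilon$.

## 4. Asymptotic Theory

We write $a_n\gg c_n$ when $a_n/c_n\to\infty$. The following assumptions are shared by the two models.

**Assumption 1.** $X_1,X_2,\ldots$ is a non-random sequence in $\mathbb R^p$, with $p$ fixed.

**Assumption 2.** $b\to\infty$.

**Assumption 3.** $B'B/n\to M$, with $M$ positive definite.

**Assumption 4.** $B'J'JB/n\to\Gamma$, with $\Gamma$ positive definite.

**Assumption 5.** The largest absolute entry of $JB$ is $o(\sqrt n)$.

These are the design assumptions of GSG, who denote $(M,\Gamma)$ by $(Q_n,Q_b)$ for linear models and by $(M_n,M_b)$ for GLMs. For linear models they state Assumption 3 in the text, where it defines $Q_n$. If SRB is run only at sample sizes having a suitable divisor, all statements involving $b$ are read along those sizes.

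### 4.1 Linear Models

**Assumption 6.** The errors $\epsilon_i$ are independent and identically distributed, with mean $0$ and variance $\sigma^2\in(0,\infty)$.

**Theorem 1.** *In the linear model under Assumptions 1–6, the following hold conditionally on the data, for almost every sequence $Y_1,Y_2,\ldots$*

1. *$\sqrt n(\hat\beta^*_{(b)}-\hat\beta)$ converges in distribution to $N(0,\sigma^2M^{-1}\Gamma M^{-1})$.*
2. *$T^*/\hat\sigma_n$ converges in distribution to $N(0,I_p)$.*
3. *$\hat\sigma_n^*$ converges in probability to $\sigma$.*
4. *$T^*/\hat\sigma_n^*$ converges in distribution to $N(0,I_p)$.*

This is Theorem 2 of GSG with all four of its parts. It needs no moment beyond the second, no bound on the regressors and no rate for $b$. The proof is in Appendices A.1 and A.2.

### 4.2 Generalized Linear Models

**Assumption 7.** There is $\rho>0$ such that $X_i'\gamma\in\Theta$ for all $i$ whenever $\|\gamma-\beta\|\le\rho$.

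**Assumption 8.** $\sum_{i\le n}Ee_i^4=O(n)$.

Assumption 7 says only that the model is defined near $\beta$. Assumption 8 is weaker than the uniform bound on $Ee_i^4$ that GSG use, through a comparison test, to prove their Result 4. We measure the sensitivity of the variances to the parameter by
$$
L_n=\frac1\rho+\max_{i\le n}\ \sup_{\|\gamma-\beta\|\le\rho}\big\|\nabla_\gamma\log\psi''(X_i'\gamma)\big\| .
$$

**Theorem 2.** *In model (1), suppose that Assumptions 1–5, 7 and 8 hold. If $b\gg L_n^2\log\log n$, the following hold conditionally on the data, for almost every sequence $Y_1,Y_2,\ldots$*

1. *$\sqrt n(\hat\beta^*_{(b)}-\hat\beta)$ converges in distribution to $N(0,M^{-1}\Gamma M^{-1})$.*
2. *$T^*$ converges in distribution to $N(0,I_p)$.*

*If only $b\gg L_n^2$, both statements hold in probability. That is, the Prokhorov distance between each conditional law and its limit tends to zero in probability.*

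These are the conclusions of Theorem 4 of GSG. The proof, in Appendices A.1 and A.3, also establishes the existence and consistency of the MLE.

Suppose the regressors have compact range, meaning that they lie in a compact set $\mathcal X$ with $x'\beta\in\Theta$ for all $x\in\mathcal X$. For small $\rho$, all the values $X_i'\gamma$ then lie in one compact subset of $\Theta$. Hence $L_n$ and $Ee_i^4=3+\psi^{(4)}(\theta_i)/v_i^2$ are bounded, and Assumptions 7 and 8 hold automatically. In this case Assumptions 1–5 alone give convergence in probability, and the convergence is almost sure once $b\gg\log\log n$. This includes the whole range $b\gg\sqrt n$ that GSG recommend.

Unbounded regressors are also allowed. For Gaussian responses $L_n$ is constant, and for logistic and Poisson regression $L_n\le\rho^{-1}+\max_{i\le n}\|X_i\|$.

## 5. Two Counterexamples

Both examples are Poisson regressions with $p=1$, and both are verified in Appendix A.4. In each, the Fisher information $F_n(\gamma)=\sum_{i\le n}X_i^2\exp(\gamma X_i)$ has exact order $n$ at $\beta$, and $F_n(\gamma)/F_n(\beta)\to1$ as $\gamma\to\beta$, uniformly in $n$. They therefore meet the divergence, continuity and eigenvalue conditions under which Fahrmeir and Kaufmann (1985) prove strong consistency and asymptotic normality of the MLE.

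**Example 1 (Assumption 8 cannot be dropped).** Take $\beta=1$ and $b=n$, with $X_i=1$ for odd $i$ and $X_i=-i^{1/4}$ for even $i$. Every hypothesis of Theorem 2 other than Assumption 8 holds. Almost surely, the conditional law of $T^*$ converges to $N(0,1/2)$.

**Example 2 (the order $\log\log n$ is sharp).** Take $\beta=0$. There are regressors $X_i\in\{-1,1\}$ and subsample sizes with $\liminf b/\log\log n>0$ for which Assumptions 1–5, 7 and 8 hold, yet both conclusions of Theorem 2 fail for almost every data sequence.

In the argument of GSG, Results 4–6 assert convergence in probability, whereas Theorem 4 is an almost sure statement. Example 2 shows that this gap cannot be closed under $b\to\infty$ alone.

## 6. Discussion

The normal limit for SRB rests on three facts about the observed data: the errors obey laws of large numbers, the fitted means are accurate in mean square, and the fitted variances have relative error $o(m^{-1/2})$. The third is automatic in linear models. This explains why a rate for $b$ appears only for GLMs.

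We have kept Assumption 4 as GSG state it, but it is restrictive. In a linear model with an intercept, one diagonal entry of $X'J'JX/n$ equals $m$, so the assumption forces $m$ to stay bounded. A natural next step is to study variants of SRB that avoid this restriction.

## Appendix A. Proofs

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|z\|_n=\|z\|/\sqrt n$ for $z\in\mathbb R^n$. Probability and expectation given the data are $P^*$ and $E^*$. Besides the ordinary strong law, the Borel–Cantelli lemmas and Slutsky's theorem, the proofs of the two theorems use three textbook facts.

- **Lindeberg's theorem** (van der Vaart, 1998, Proposition 2.27). For each $n$, let $W_{nj}$ be finitely many independent centered random vectors. If $\sum_j\operatorname{Cov}(W_{nj})\to\Sigma$ and $\sum_jE\|W_{nj}\|^21\{\|W_{nj}\|>\eta\}\to0$ for every $\eta>0$, then $\sum_jW_{nj}$ converges in distribution to $N(0,\Sigma)$.
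- **Kolmogorov's strong law** (Feller, 1971, Chapter VII). If the $W_i$ are independent and $\sum_i\operatorname{Var}(W_i)/i^2<\infty$, then $n^{-1}\sum_{i\le n}(W_i-EW_i)\to0$ almost surely. The condition holds when $\sum_{i\le n}\operatorname{Var}(W_i)=O(n)$, since the indices $2^{k-1}<i\le2^k$ then contribute $O(2^{-k})$.
- **Ville's inequality** (Ville, 1939). A nonnegative martingale with mean one ever exceeds $x>0$ with probability at most $1/x$.

### A.1 A lemma for both models

**Lemma.** *Let Assumptions 1–5 hold. Fix a data sequence for which $\hat\beta$ exists for all large $n$ and, for some finite $\sigma$,*

*(a) $\bar e\to0$, $\ \|e\|_n\to\sigma$, and $\ \lim_{K\to\infty}\limsup_n n^{-1}\sum_{i\le n}e_i^21\{|e_i|>K\}=0$;*

*(b) $\|d\|_n\to0$, where $d=V^{-1/2}(\hat\mu-\mu)$;*

*(c) $\sqrt m\,\delta_n\to0$, where $\delta_n=\max_{i\le n}|\sqrt{\hat v_i/v_i}-1|$.*

*Then, in distribution under $P^*$,*
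$$
T^*\to N(0,\sigma^2I_p),\qquad \sqrt n(\hat\beta^*_{(b)}-\hat\beta)\to N(0,\sigma^2M^{-1}\Gamma M^{-1}).
$$
*If the conditions on the data hold along a subsequence, so does the conclusion.*

**Proof.** *The design.* Since $JJ'=mI_b$ and $\|B\|^2=\operatorname{tr}(B'B)=O(n)$, both $\|\hat B-B\|$ and $\|J\hat B-JB\|$ are at most $\sqrt m\,\delta_n\|B\|=o(\sqrt n)$. So Assumptions 3–5 hold for $\hat B$, with the same limits.

The averages $n^{-1}\sum_{i\le n}v_i\|X_i\|^2$ converge, so $v_n\|X_n\|^2=o(n)$, and therefore $\max_{i\le n}v_i\|X_i\|^2=o(n)$. As $h_i\le\hat v_i\|X_i\|^2/\lambda_{\min}(\hat B'\hat B)$, we get $\max_{i\le n}h_i\to0$.

*The residuals.* We have
$$
u_i=(e_i-d_i)\sqrt{\frac{v_i}{\hat v_i(1-h_i)}},
$$
and the square root tends to $1$ uniformly in $i\le n$. Thus $\|u-e\|_n\to0$. This gives $|\bar u|\le|\bar e|+\|u-e\|_n\to0$, and hence
$$
\|r-e\|_n\to0,\qquad \|r\|_n\to\sigma. \tag{3}
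$$

For each $i$, either $|r_i-e_i|$ or $|e_i|$ is at least $|r_i|/2$. Therefore
$$
\tau_n(K):=\frac1n\sum_{i\le n}r_i^21\{|r_i|>K\}\le4\|r-e\|_n^2+\frac4n\sum_{i\le n}e_i^21\{|e_i|>K/2\}.
$$
Since $\tau_n$ is nonincreasing in $K$, (a) and (3) show that
$$
\tau_n(K_n)\to0\quad\text{whenever }K_n\to\infty. \tag{4}
$$

*The limit.* By (2), $T^*=\sum_{j\le b}a_j\epsilon_j^*$, where the $a_j$ are the columns of $(\hat B'J'J\hat B)^{-1/2}\hat B'J'$. They satisfy $\sum_ja_ja_j'=I_p$, so $\sum_j\|a_j\|^2=p$. Also $\alpha_n=\max_j\|a_j\|\to0$, by Assumptions 4 and 5 for $\hat B$.

Under $P^*$ the summands are independent and centered, with total covariance $\|r\|_n^2I_p\to\sigma^2I_p$. For every $\eta>0$, (4) gives
$$
\sum_{j\le b}E^*\|a_j\epsilon_j^*\|^21\{\|a_j\epsilon_j^*\|>\eta\}\le p\,\tau_n(\eta/\alpha_n)\to0 .
$$
Lindeberg's theorem yields the first limit. The second follows from
$$
\sqrt n(\hat\beta^*_{(b)}-\hat\beta)=(\hat B'\hat B/n)^{-1}(\hat B'J'J\hat B/n)^{1/2}\,T^*. \qquad\blacksquare
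$$

### A.2 Proof of Theorem 1

Condition (a) holds almost surely by the ordinary strong law, applied to $\epsilon_i$, to $\epsilon_i^2$ and to $\epsilon_i^21\{|\epsilon_i|>K\}$ for each integer $K$. Condition (c) holds because $\delta_n=0$. Since $\sum_{i\le n}E\|X_i\epsilon_i\|^2=O(n)$, Kolmogorov's law gives $X'\epsilon/n\to0$ almost surely. Then
$$
\hat\beta-\beta=(X'X/n)^{-1}X'\epsilon/n\to0,
$$
and (b) follows because $d=X(\hat\beta-\beta)$.

Fix such a data sequence. The lemma gives part 1. It also gives part 2, because $\hat\sigma_n=\operatorname{sd}(e-d)\to\sigma$. By (3), one could equally use $\operatorname{sd}(r)$ for $\hat\sigma_n$.

For part 3, note that $\hat\sigma_n^*=\operatorname{sd}\big(J'\epsilon^*-X(\hat\beta^*_{(b)}-\hat\beta)\big)$ and $\operatorname{sd}(J'\epsilon^*)=\operatorname{sd}(\epsilon^*)$. On $\mathbb R^n$, $\operatorname{sd}$ is a seminorm bounded by $\|\cdot\|_n$. Hence, by part 1,
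$$
|\hat\sigma_n^*-\operatorname{sd}(\epsilon^*)|\le\|X(\hat\beta^*_{(b)}-\hat\beta)\|_n\to0\quad\text{in }P^*\text{-probability}.
$$

The average of the $\epsilon_j^*$ has mean zero and variance $\|r\|_n^2/b\to0$. For the average of their squares, split each term according to whether $|\epsilon_j^*|\le K$. Each truncated square has variance at most $K^2\|r\|_n^2$, so
$$
E^*\Big|\frac1b\sum_{j\le b}\epsilon_j^{*2}-\|r\|_n^2\Big|\le\frac{K\|r\|_n}{\sqrt b}+2\tau_n(K).
$$
With $K=b^{1/4}$, the right side tends to zero by (3) and (4). Thus $\operatorname{sd}(\epsilon^*)\to\sigma$ in $P^*$-probability, which proves part 3. Part 4 follows by Slutsky's theorem. $\blacksquare$

### A.3 Proof of Theorem 2

We check the conditions of the lemma with $\sigma=1$.

*Condition (a).* By Assumption 8, Kolmogorov's law applies to $e_i$, to $e_i^2$ and to $e_i^21\{|e_i|>K\}$ for each positive integer $K$. Their means are $0$, $1$ and at most $Ee_i^4/K^2$. So (a) holds almost surely. This is the only use of Assumption 8.

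*Conditions (b) and (c).* Let $S_n=\sum_{i\le n}X_i(Y_i-\mu_i)$. The log likelihood ratio of $\beta+t$ against $\beta$ is
$$
\ell_n(t)=t'S_n-R_n(t),\qquad R_n(t)=\sum_{i\le n}\{\psi(\theta_i+X_i't)-\psi(\theta_i)-\mu_iX_i't\}.
$$
For $\|t\|\le1/L_n$ and $i\le n$, the definition of $L_n$ gives
$$
\big|\log\{\psi''(\theta_i+X_i't)/v_i\}\big|\le L_n\|t\|\le1. \tag{5}
$$
By Taylor's theorem, $R_n(t)$ then lies between $\|Bt\|^2/6$ and $3\|Bt\|^2/2$. So there are constants $c,C>0$ such that, for large $n$,
$$
cn\|t\|^2\le R_n(t)\le Cn\|t\|^2\qquad\text{whenever }\|t\|\le1/L_n. \tag{6}
$$

Let $\hat t$ maximize $\ell_n$ over this ball. From $\ell_n(\hat t)\ge\ell_n(0)=0$ we get $\|\hat t\|\le\|S_n\|/(cn)$, that is,
$$
\sqrt m\,L_n\|\hat t\|\le\xi_n:=\frac{L_n\|S_n\|}{c\sqrt{nb}}. \tag{7}
$$

Suppose that $\xi_n\to0$. Then $\hat t$ is eventually interior to the ball. Since $\ell_n$ is strictly concave, $\hat\beta=\beta+\hat t$ is the unique MLE. By (5), $\delta_n\le L_n\|\hat t\|$, so (7) gives (c). By (5) and the mean value theorem, $|d_i|\le3\sqrt{v_i}\,|X_i'\hat t|$. Hence $\|d\|_n=O(\|\hat t\|)\to0$, which is (b). It remains to show that $\xi_n\to0$ in the appropriate sense.

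*Convergence in probability.* We have $E\|S_n\|^2=\|B\|^2=O(n)$, so $E\xi_n^2=O(L_n^2/b)$. If $b\gg L_n^2$, every subsequence therefore has a further subsequence along which $\xi_n\to0$ almost surely. The lemma applies along the latter, which proves the last assertion of the theorem.

*Almost sure convergence.* Suppose that $b\gg L_n^2\log\log n$. Put $s_k=(2^{-k}\log k)^{1/2}$, with $k$ large enough that $s_k\le\rho$. Let $t$ be one of the $2p$ vectors of length $s_k$ along the coordinate axes. Then $\exp\ell_n(t)$ is a product of $n$ independent factors with mean one, so Ville's inequality gives
$$
P\Big(\sup_n\ell_n(t)>2\log k\Big)\le k^{-2}.
$$
By Borel–Cantelli, almost surely for all large $k$, these $2p$ vectors satisfy $t'S_n\le2\log k+R_n(t)$ for every $n$.

Take $k=\lceil\log_2n\rceil$. Then $ns_k^2\le\log k\sim\log\log n$, and $L_ns_k\to0$ because $b\le n$. So (6) gives $R_n(t)\le C\log k$, and every coordinate of $S_n$ is at most $(2+C)\sqrt{2^k\log k}$ in absolute value. Thus
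$$
\|S_n\|=O\big(\sqrt{n\log\log n}\big)\quad\text{almost surely}, \tag{8}
$$
and $\xi_n\to0$ almost surely. $\blacksquare$

### A.4 Verification of the examples

The proofs of Theorems 1 and 2 do not depend on this section.

**Example 1.** The even indices contribute $O(1)$ to $B'B$, and the entries of $B$ are bounded. So Assumptions 1–5 and 7 hold, with $M=\Gamma=\exp(1)/2$. Since $L_n=O(n^{1/4})$ and $b=n$, Appendix A.3 gives (b) and (c) almost surely.

For even $i$ we have $P(Y_i\ne0)\le\exp(-i^{1/4})$, which is summable. Almost surely, then, $Y_i=0$ for all large even $i$, and $e_i=-\sqrt{v_i}\to0$ along these indices. For odd $i$, the $e_i$ are independent and identically distributed with mean $0$ and variance $1$. Thus (a) holds with $\sigma^2=1/2$, and the lemma gives the claim. $\blacksquare$

**Example 2.** *The design.* Let $n_k=4^{k^2}$. At $n=n_k$ with $k\ge55$, let $b$ be the largest power of $16$ not exceeding $(\log k)/4$. At all other $n$, let $b=n$. Since $\log\log n_k\sim2\log k$, we have $\liminf b/\log\log n>0$.

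Choose the signs $X_i$ successively on the blocks $n_{k-1}<i\le n_k$, so that at $n=n_k$, for each $k\ge55$,
$$
JX=\sqrt m\,(b^{1/4},1,\ldots,1)'.
$$
This is possible because the entries of $JX$ are sums over disjoint sets of $m$ signs, with $m$ even. At most $m/4$ signs in each set have already been fixed, and each target is an even integer between $0$ and $m/2$. Here $B=X$, so Assumptions 1–5 hold with $M=\Gamma=1$. The regressors have compact range, so Assumptions 7 and 8 hold too.

*A recurring deviation of the MLE.* Neither $\hat\beta$ nor $r$ depends on $b$. Applying Appendix A.3 with $b=n$ throughout, we obtain (3) with $\sigma=1$ and, from (7) and (8), $\hat\beta^2=O(n^{-1}\log\log n)$, all almost surely. The likelihood equation reads $S_n=n\hat\beta+O(n\hat\beta^2)$, so $\sqrt n\hat\beta=S_n/\sqrt n+o(1)$ almost surely.

The variables $Z_k=(S_{n_k}-S_{n_{k-1}})/\sqrt{n_k-n_{k-1}}$ are independent, and
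$$
E(Z_k-S_{n_k}/\sqrt{n_k})^2\le2n_{k-1}/n_k .
$$
The right side is summable, so $\sqrt n\hat\beta=Z_k+o(1)$ almost surely along $n=n_k$.

By the Berry–Esseen theorem (Feller, 1971, Section XVI.5), a standardized sum of $N$ independent variables with unit variances and uniformly bounded third absolute central moments has distribution function uniformly within $O(N^{-1/2})$ of the standard normal one. Hence, at $n=n_k$,
$$
P\big(0\le Z_k+2\sqrt b\le1\big)\ge\frac{\exp(-2b)}{\sqrt{2\pi}}-O(n_k^{-1/2})\ge\frac1{\sqrt{2\pi k}}-O(n_k^{-1/2}).
$$
These probabilities have infinite sum. By the second Borel–Cantelli lemma, almost every data sequence admits a subsequence of $(n_k)$ along which $\sqrt n\hat\beta=-2\sqrt b+O(1)$.

*Failure of both limits.* We have $\sqrt{\hat v_i}\,X_i=X_i+\hat\beta/2+O(\hat\beta^2)$. Along that subsequence, uniformly in $j$,
$$
\frac{(J\hat B)_j}{\sqrt n}=\frac{(JX)_j}{\sqrt n}-\frac1{\sqrt b}+O(1/b).
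$$
The first of these entries is asymptotic to $b^{-1/4}$, and the squares of the others sum to $O(1/b)$. Since $\hat B'\hat B/n\to1$ and $\|r\|_n\to1$, the conditional variance of $\sqrt n(\hat\beta^*_{(b)}-\hat\beta)$ tends to zero. So conclusion 1 fails.

The same estimates give $E^*(T^*-\epsilon_1^*)^2\to0$. Because $e_i=Y_i-1\ge-1$, we have $P^*(\epsilon_1^*<-2)\le\|r-e\|_n^2\to0$. Hence $P^*(T^*<-3)\to0$ along the subsequence, and conclusion 2 fails. $\blacksquare$

## References

P. J. Bickel and D. A. Freedman. Some asymptotic theory for the bootstrap. *Annals of Statistics*, 9:1196–1217, 1981.

M. Choudhury and D. Das. Bootstrapping Lasso in generalized linear models. arXiv:2403.19515, 2024.

M. Choudhury and D. Das. High dimensional Gaussian and bootstrap approximations in generalized linear models. arXiv:2601.09925, 2026.

L. Fahrmeir and H. Kaufmann. Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Annals of Statistics*, 13:342–368, 1985.

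W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II. Wiley, second edition, 1971.

D. A. Freedman. Bootstrapping regression models. *Annals of Statistics*, 9:1218–1228, 1981.

I. Ganguly, S. Sengupta and S. Ghosh. Scalable resampling in massive generalized linear models via subsampled residual bootstrap. *Journal of Machine Learning Research*, 25(405):1–36, 2024. arXiv:2307.07068.

N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University, 1993.

A. Kleiner, A. Talwalkar, P. Sarkar and M. I. Jordan. A scalable bootstrap for massive data. *Journal of the Royal Statistical Society, Series B*, 76:795–816, 2014.

L. H. Moulton and S. L. Zeger. Bootstrapping generalized linear models. *Computational Statistics & Data Analysis*, 11:53–63, 1991.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41:1397–1409, 1970.

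S. Sengupta, S. Volgushev and X. Shao. A subsampled double bootstrap for massive data. *Journal of the American Statistical Association*, 111:1222–1232, 2016.

K. Singh. On the asymptotic accuracy of Efron's bootstrap. *Annals of Statistics*, 9:1187–1195, 1981.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

X. Yang, S. Song and H. Zhang. Law of the iterated logarithm and model selection consistency for GLMs with independent and dependent responses. arXiv:1908.03676, 2019.
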